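\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\GL}{\mathrm{GL}}

\title[An exactly solvable equation with delayed diffusion]{An exactly solvable stochastic differential equation with delayed diffusion: Lyapunov spectrum and even moments}
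\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We compute every almost sure Lyapunov exponent, and the growth rate of every even moment, for a family of linear stochastic differential equations with instantaneous drift and delayed diffusion. The drift is a multiple of the identity and the noise is isotropic. The delays are all the multiples of a number $\tau$, with geometric weights in a fixed proportion to the undelayed noise. The dimension, drift, noise intensity, delay and geometric ratio are arbitrary. For any $n$ linearly independent bounded continuous initial histories, the volume spanned by the solution segments has an almost sure exponential rate, equal to a ratio of two explicit $n$-fold integrals. The top exponent is the mean of an elementary probability density, which gives a necessary and sufficient condition for almost sure exponential stability. The moment of order $2m$ grows at the rate $z_1+\dots+z_m$, where the $z_j$ are the unique solution, in an explicit real chamber, of $m$ coupled characteristic equations of Bethe type. The almost sure results rest on a stationary law built from Brownian bridges on the space of positive definite matrices.
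\end{abstract}
\maketitle

\section{Introduction}
The growth rates of a linear autonomous delay equation are the real parts of its characteristic roots \cite{Hale}. Multiplicative noise splits these rates into two families: the exponents of the moments, and the almost sure Lyapunov exponents; see Khasminskii \cite{Khasminskii}. An exact stability test, in either sense, amounts to a formula for the corresponding exponent.

When the diffusion coefficient is delayed, such formulae are available for the second moment. Appleby, Mao and Riedle \cite{AMR} characterise the mean-square behaviour of scalar equations by a renewal argument. Appleby and Tai \cite{ApplebyTai}, whose paper is our starting point, treat systems with instantaneous drift and one delay in the diffusion. They show that the second moments are then governed by the characteristic matrix of a finite-dimensional retarded equation. Under an accessibility condition they obtain an exact stability test and show that the dominant rate is attained by generic initial histories. Related mean-square results are due to Iklodi and Dankowicz \cite{IklodiDankowicz} and Briat \cite{Briat}. The reduction in \cite{ApplebyTai} comes from It\^o's isometry, and it does not determine the higher moments or the growth of sample paths.

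The pathwise problem is harder, because a discrete delay in the diffusion destroys the continuous stochastic flow (Mohammed \cite{Mohammed}). Mohammed and Scheutzow \cite{MS1} construct the Lyapunov spectrum for equations that do have such a flow. For the prototype $dX(t)=\sigma X(t-1)\,dB(t)$, bounds on the growth rate are given in \cite{MS2,Scheutzow05}, and Scheutzow \cite{Scheutzow13} proves, for $\sigma=1$, that all nonzero solutions have the same deterministic rate. Ghani Varzaneh, Riedel and Scheutzow \cite{VRS} obtain a multiplicative ergodic theorem by rough path methods and apply it to the growth of volumes. These works give existence and estimates. We know of no equation in the literature whose Lyapunov spectrum has been computed when the delayed noise feeds back on the state.

Without delay, the classical solvable system is the isotropic equation $dX=aX\,dt+\sigma\,dB\,X$, where $B$ is a $d\times d$ matrix of independent Brownian motions. Its exponents are $a+(d-2j)\sigma^2/2$, $1\leq j\leq d$; see Le Jan \cite{LeJan}, Newman \cite{Newman}, and Norris, Rogers and Williams \cite{NRW}. Exact spectra are scarce even in finite dimensions; a recent one is due to Grabsch \cite{Grabsch}.

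We show that the isotropic equation has a delayed counterpart which remains solvable, although it has infinitely many exponents. It is
\begin{equation}\label{eq:model}
dX(t)=aX(t)\,dt+\sigma\,dB_0(t)\,X(t)+\sqrt2\,\sigma\sum_{k=1}^\infty q^k\,dB_k(t)\,X(t-k\tau),\qquad t>0.
\end{equation}
Here $X(t)\in\R^d$, $a\in\R$, $\sigma>0$, $\tau>0$, $0<q<1$, and $B_0,B_1,\dots$ are independent $d\times d$ matrices of independent standard Brownian motions. The initial history is a deterministic element of the space $\cC$ of bounded continuous functions $(-\infty,0]\to\R^d$. The geometric weights and the factor $\sqrt2$ are essential to our proofs. Since the weights are geometric, one solution of \eqref{eq:model} can also be described, in law, by a system with a single delay:
\[
dX(t)=aX(t)\,dt+\sigma\sqrt{|X(t)|^2+2q^2S(t-\tau)}\,dW(t),\quad S(t)=|X(t)|^2+q^2S(t-\tau),
\]
where $W$ is a Brownian motion in $\R^d$.

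Let
\[
\mu=a+(d-2)\sigma^2/2
\]
be the top exponent of the undelayed equation. We prove that the segments of every nonzero solution of \eqref{eq:model} have the almost sure growth rate
\begin{equation}\label{eq:top}
\lambda_1=\frac1\tau\,\frac{\int_{\log q}^\infty h\,w(h)\,dh}{\int_{\log q}^\infty w(h)\,dh},\qquad
w(h)=(1-q^2e^{-2h})^{\frac d2-1}\exp\Bigl(-\frac{(h-\mu\tau)^2}{2\sigma^2\tau}\Bigr).
\end{equation}
The further exponents are defined by letting $\lambda_1+\dots+\lambda_n$ be the growth rate of the volume spanned by $n$ solution segments. For $\Re\zeta>0$ and $s\in\R^n$, put
\begin{align*}
f(\zeta)&=\exp\Bigl(\tfrac12\sigma^2\tau\zeta^2+(\mu\tau-\log q)\zeta\Bigr)\frac{\Gamma(\zeta/2)}{\Gamma((\zeta+d)/2)},\\
\Delta(s)&=\prod_{j<k}(s_j-s_k)\tanh\frac{\pi(s_j-s_k)}2 .
\end{align*}
Our main result, Theorem~\ref{thm:spectrum}, states that for every $n$, and all linearly independent histories in $\cC$, this rate exists almost surely and equals
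\begin{equation}\label{eq:spectrum}
\Lambda_n=n\mu+\sigma^2\,\frac{\int_{\R^n}(\zeta_1+\dots+\zeta_n)\prod_jf(\zeta_j)\,\Delta(s)\,ds}{\int_{\R^n}\prod_jf(\zeta_j)\,\Delta(s)\,ds},\qquad \zeta_j=1+is_j .
\end{equation}
Theorem~\ref{thm:moments} gives the exact order of growth of $\E|X(t)|^{2m}$ for every integer $m\geq1$ and every history. For $m=1$ it is a characteristic equation of the kind found in \cite{ApplebyTai}. For larger $m$ it consists of $m$ copies of that equation, coupled by rational factors.

The proof of \eqref{eq:spectrum} has three parts. In Section~\ref{sec:prelim} we encode $n$ solutions by a path of $n\times n$ positive matrices over one delay interval. In Section~\ref{sec:stationary} we show that a mixture of Brownian bridges is stationary for this path, and we evaluate its normalising constant. In Section~\ref{sec:spectrum} we pass from the stationary law to every initial history. Section~\ref{sec:moments} treats the moments by constructing positive polynomial martingales.

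Several ideas are borrowed. The stationarity argument is a time reversal in the style of the Brownian Burke theorems of O'Connell and Yor \cite{OY} and their matrix version \cite{OConnell}. Invariant integral operators whose eigenvalues are products of gamma functions occur in Gerasimov, Lebedev and Oblezin \cite{GLO}. The coupling in Section~\ref{sec:spectrum} adapts the method of \cite{HMS,Scheutzow13}. The martingales of Section~\ref{sec:moments} use the coordinate Bethe ansatz of Lieb and Liniger \cite{LL}, in a form close to that of Rupasov and Yudson \cite{RY} for the Dicke model, together with the convexity argument of Yang and Yang \cite{YY}. Brunet and Derrida \cite{BD} use the same ansatz for the moments of a directed polymer on a ring.

\section{Preliminaries and reduction to one delay interval}\label{sec:prelim}
Equation \eqref{eq:model} has a unique strong solution, with finite moments of all orders. Indeed, on each interval $[j\tau,(j+1)\tau]$ it is a linear equation without delay, forced by a martingale whose integrands are already known. Write $X_t(s)=X(t+s)$ for $s\leq0$, and equip $\cC$ with the inner product
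\[
\langle\phi,\psi\rangle=\int_{-\infty}^0q^{2|s|/\tau}\,\phi(s)\cdot\psi(s)\,ds .
\]
Let $\Vol(\psi^1,\dots,\psi^n)$ be the square root of the determinant of the Gram matrix $(\langle\psi^i,\psi^j\rangle)$. For matrices, $|\cdot|$ is the Frobenius norm and $\leq$ is the positive semidefinite order.

Replace $X(t)$ by $q^{-t/\tau}X(t)$ and measure time in units of $\sigma^{-2}$. This gives \eqref{eq:model} with
\begin{equation}\label{eq:normalise}
(a,\sigma,q,\tau)\quad\text{replaced by}\quad\bigl((a-\tau^{-1}\log q)/\sigma^2,\ 1,\ 1,\ \sigma^2\tau\bigr),
\end{equation}
and with a history that decays exponentially at $-\infty$. An exponent $\lambda$ of this \emph{normalised equation} corresponds to the exponent $\sigma^2\lambda+\tau^{-1}\log q$ of the original one. Sections~\ref{sec:prelim}--\ref{sec:moments} use the normalised equation, except in the statements of Theorems~\ref{thm:spectrum} and~\ref{thm:moments} and in Corollary~\ref{cor:top}.

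Let $Z(t)$ be the $n\times d$ matrix whose rows are $n$ solutions with linearly independent histories, all driven by the same noise. After renaming $B_k^\top$ as $B_k$,
\[
dZ(t)=aZ(t)\,dt+Z(t)\,dB_0(t)+\sqrt2\sum_{k\geq1}Z(t-k\tau)\,dB_k(t).
\]
Define
\[
S(t)=\sum_{k\geq0}Z(t-k\tau)Z(t-k\tau)^\top,\quad G(t)=\int_{t-\tau}^tS(u)\,du,\quad H(t)=G(t)+Z(t)Z(t)^\top .
\]
Then
\begin{equation}\label{eq:SG}
S(t)=S(t-\tau)+Z(t)Z(t)^\top,\qquad G'(t)=Z(t)Z(t)^\top,
\end{equation}
and $G(t)$ is the Gram matrix of the $n$ segments. We call $\xi_t=(S(t-\tau+\cdot),Z(t))$ the \emph{state}. It belongs to the set $\cX$ of pairs $(\omega,z)$ in which $z\in\R^{n\times d}$, $\omega$ is a continuous positive semidefinite matrix function on $[0,\tau]$, and
\[
\omega(\tau)-\omega(0)=zz^\top,\qquad \int_0^\tau\omega(s)\,ds>0 .
\]
We give $\cX$ the uniform topology. The group $\GL_n(\R)$ acts on it by $g\cdot(\omega,z)=(g\omega g^\top,gz)$.

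For any $(\omega,z)\in\cX$, let $\{t\}$ denote $t$ modulo $\tau$ and consider
\begin{equation}\label{eq:reduced}
dZ=aZ\,dt+Z\,dB_0+\sqrt2\sum_{1\leq k\leq t/\tau}Z(t-k\tau)\,dB_k+\sqrt2\,\omega(\{t\})^{1/2}\,dW,\qquad Z(0)=z,
\end{equation}
where $W$ is an independent $n\times d$ Brownian motion. Put $S(s-\tau)=\omega(s)$ on $[0,\tau]$, and continue $S$ by \eqref{eq:SG}.

\begin{lemma}\label{lem:Markov}
The state process of $n$ solutions has the law of the process defined by \eqref{eq:reduced} with $(\omega,z)=\xi_0$. The latter is a time-homogeneous Markov process on $\cX$, and its transition kernels commute with the action of $\GL_n(\R)$.
\end{lemma}
\begin{proof}
Condition on the past up to a time $t_0$. For $t\geq t_0$, collect the noise terms with $t-k\tau<t_0$, together with the term in $W$ if it is present. They form a Gaussian martingale with independent columns, each with covariance rate $2S(t_0-\tau+\{t-t_0\})$. This martingale uses the increments of $B_k$ only before $t_0+k\tau$, whereas the other terms use them only afterwards. The future therefore has the law given by \eqref{eq:reduced} with initial state $\xi_{t_0}$. The last assertion holds because $g\omega^{1/2}dW$ and $(g\omega g^\top)^{1/2}dW$ have the same law.
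\end{proof}

On the first interval, \eqref{eq:reduced} reads
\begin{equation}\label{eq:onestep}
dZ=aZ\,dt+Z\,dB_0+\sqrt2\,\omega(t)^{1/2}\,dW,\qquad 0\leq t\leq\tau .
\end{equation}
If $d\Phi=\Phi\,(aI\,dt+dB_0)$ and $\Phi(0)=I$, its solution is
\begin{equation}\label{eq:variation}
Z(t)=\Bigl(z+\sqrt2\int_0^t\omega(s)^{1/2}\,dW(s)\,\Phi(s)^{-1}\Bigr)\Phi(t).
\end{equation}
The suprema of $|\Phi|$ and $|\Phi^{-1}|$ over $[0,\tau]$ have all moments. The transition operator over time $\tau$ is
\[
(\cT F)(\omega,z)=\E\,F\bigl(\omega+ZZ^\top,Z(\tau)\bigr).
\]
This formula makes sense without the constraint $\omega(\tau)-\omega(0)=zz^\top$. By \eqref{eq:variation}, $\cT$ preserves bounded continuous functions.

We next record standard facts about the space $\cP_n$ of positive definite $n\times n$ matrices. It carries the invariant metric $\frac14\tr\bigl((S^{-1}dS)^2\bigr)$ and the invariant measure $\vol(dS)=(\det S)^{-(n+1)/2}dS$. By a \emph{$c$-diffusion} we mean a continuous process $S$ in $\cP_n$ such that, for every symmetric $M$,
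\[
\tr(MS(t))-c\int_0^t\tr(MS)\,du
\]
is a local martingale with quadratic variation $4\int_0^t\tr(MSMS)\,du$. Its law is determined by its starting point. For $c=n+1$ it is Brownian motion on $\cP_n$, and $\log\det S$ is then a driftless real Brownian motion of variance $4n$ per unit time. By Girsanov's theorem, the law on $[0,\tau]$ of the $(n+1+4\alpha)$-diffusion has density
\begin{equation}\label{eq:tilt}
e^{-2n\alpha^2\tau}\bigl(\det S(\tau)/\det S(0)\bigr)^\alpha
\end{equation}
with respect to the law of Brownian motion.

Let $p(U,V)$ be the transition density of Brownian motion at time $\tau$, relative to $\vol$. It is smooth, positive, symmetric and invariant, and by \cite{CLY} there are constants $c,C>0$ with
\begin{equation}\label{eq:gauss}
p(U,V)\leq C\exp\bigl(-c\operatorname{dist}(U,V)^2\bigr).
\end{equation}
Here $4\operatorname{dist}(I,S)^2$ is the sum of the squared logarithms of the eigenvalues of $S$. Let $\Pi_{U,V}$ be $p(U,V)$ times the law of the Brownian bridge from $U$ to $V$ in time $\tau$. Its support consists of all continuous paths in $\cP_n$ from $U$ to $V$, its time reversal is $\Pi_{V,U}$, and it is weakly continuous in $(U,V)$; for the continuity see \cite{CU}.

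Finally, define $t_j(S)>0$ by requiring that $t_1^2\cdots t_j^2$ be the $j$th leading principal minor of $S$. The spherical inversion formula for the heat kernel (Gangolli \cite{Gangolli}; see Terras \cite[Chapter~4]{Terras} for $\cP_n$) states that
\begin{equation}\label{eq:heat}
p(I,S)=C_{n,\tau}\int_{\R^n}e^{-\tau|s|^2/2}\int_{\mathrm O(n)}\prod_{j=1}^nt_j(kSk^\top)^{is_j-(n+1-2j)/2}\,dk\;\Delta(s)\,ds,
\end{equation}
where $dk$ is Haar measure and $C_{n,\tau}>0$.

\section{The stationary law and its normalising constant}\label{sec:stationary}
The first lemma explains the factor $\sqrt2$ in \eqref{eq:model}: it completes a square.

\begin{lemma}[Closure]\label{lem:closure}
Let $S$ be a $(2b-d)$-diffusion independent of $(B_0,W)$, and let
\[
dZ=bZ\,dt+Z\,dB_0+\sqrt2\,S^{1/2}\,dW,
\]
with deterministic initial values. Then $R=S+ZZ^\top$ is a $(2b+d)$-diffusion.
\end{lemma}
\begin{proof}
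By It\^o's formula, $ZZ^\top$ has drift $(2b+d)ZZ^\top+2dS$. Hence $R$ has drift $(2b+d)R$. For symmetric $M$, the martingale part of $\tr(MZZ^\top)$ has differential
\[
2\tr(Z^\top MZ\,dB_0)+2\sqrt2\tr(Z^\top MS^{1/2}\,dW),
\]
and it is orthogonal to that of $\tr(MS)$. The quadratic variation of $\tr(MR)$ therefore has rate
\[
4\tr(MSMS)+8\tr(MSMZZ^\top)+4\tr(MZZ^\top MZZ^\top)=4\tr(MRMR).\qedhere
\]
\end{proof}

\begin{lemma}[Time reversal]\label{lem:reversal}
Let $\omega:[0,\tau]\to\cP_n$ be H\"older continuous, and let $P^a_{\omega,z}$ be the law of the solution of \eqref{eq:onestep} started at $z$. Put
\[
b=n+1-a,\qquad \kappa=nd\Bigl(\frac{n+1}2-a\Bigr).
\]
The time reversal of the measure $\int P^b_{\omega(\tau-\cdot),z}\,dz$ is $e^{-\kappa\tau}\int P^a_{\omega,x}\,dx$.
\end{lemma}
\begin{proof}
With $A=ZZ^\top+2\omega(t)$, the generator of \eqref{eq:onestep} is
\[
L^a_t=\frac12\sum_{i=1}^d\sum_{k,l=1}^nA_{kl}\frac{\partial^2}{\partial Z_{ki}\partial Z_{li}}+aZ\cdot\nabla .
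\]
Since $\sum_l\partial A_{kl}/\partial Z_{li}=(n+1)Z_{ki}$, its formal adjoint is $L^b_t+\kappa$. On a ball the equation is uniformly parabolic, and the Dirichlet Green function of the adjoint is the transposed Green function \cite[Chapter~3]{Friedman}. Neither diffusion explodes, so we may let the radius tend to infinity. Thus, over any interval $[s,t]$, the transition density of \eqref{eq:onestep} from $x$ to $x'$ is $e^{\kappa(t-s)}$ times that of the reversed equation, with parameter $b$, from $x'$ to $x$. Multiplying these identities compares all finite-dimensional distributions.
\end{proof}

Define
\begin{equation}\label{eq:J}
J_n(a)=\int_{\R^{n\times d}}\det(I+zz^\top)^{\frac a2-\frac{n+d+1}4}\,p(I,I+zz^\top)\,dz .
\end{equation}
By \eqref{eq:gauss}, this is an entire function of $a$, and it is positive for real $a$. Let $\nu$ be the probability measure on $\cX$ given by
\begin{equation}\label{eq:nu}
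\nu(d\omega,dz)=J_n(a)^{-1}\det(I+zz^\top)^{\frac a2-\frac{n+d+1}4}\,\Pi_{I,I+zz^\top}(d\omega)\,dz .
\end{equation}

\begin{theorem}[Stationary law]\label{thm:stationary}
If $F$ is a bounded measurable function on $\cX$ that is invariant under $\GL_n(\R)$, then $\int\cT F\,d\nu=\int F\,d\nu$.
\end{theorem}
\begin{proof}
Let $b$ and $\kappa$ be as in Lemma~\ref{lem:reversal}, and put
\[
\alpha=\frac{n+1-d}4-\frac a2,\qquad \beta=\alpha+\frac d2=\frac{n+d+1}4-\frac a2 .
\]
Then
\begin{equation}\label{eq:constants}
2b-d=n+1+4\alpha,\qquad 2b+d=n+1+4\beta,\qquad 2n\beta^2=2n\alpha^2+\kappa .
\end{equation}
Run the system of Lemma~\ref{lem:closure} from $S(0)=I$ and $Z(0)=z$, and write $\E_z$ for its expectation. For the moment let $F\geq0$ be any bounded continuous function of a path and a matrix, and let $\varphi\geq0$ be continuous with compact support in $\cP_n$. We evaluate
\[
\int\E_z\bigl[\varphi(R(\tau))\,F(R(\tau-\cdot),z)\bigr]\,dz
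\]
in two ways. By Lemma~\ref{lem:closure} and \eqref{eq:tilt}, it equals $e^{-2n\beta^2\tau}\int\varphi A_1\,d\vol$, where
\[
A_1(U)=\int\Bigl(\frac{\det U}{\det(I+zz^\top)}\Bigr)^{\beta}\int F(\omega,z)\,\Pi_{U,I+zz^\top}(d\omega)\,dz .
\]
Alternatively, condition on $\omega=S(\tau-\cdot)$, which is almost surely H\"older continuous. Lemma~\ref{lem:reversal} and \eqref{eq:tilt} give the value
\[
e^{-(2n\alpha^2+\kappa)\tau}\int\vol(dV)\,(\det V)^\alpha\int\Pi_{V,I}(d\omega)\int\varphi(V+xx^\top)\,(\cT F)(\omega,x)\,dx .
\]
Substitute $U=V+xx^\top$. The result is $e^{-(2n\alpha^2+\kappa)\tau}\int\varphi A_2\,d\vol$, where
\[
A_2(U)=(\det U)^{\frac{n+1}2}\int_{xx^\top<U}\det(U-xx^\top)^{\alpha-\frac{n+1}2}\int(\cT F)(\omega,x)\,\Pi_{U-xx^\top,I}(d\omega)\,dx .
\]
The exponential factors agree by \eqref{eq:constants}. Hence $A_1=A_2$ almost everywhere.

Both functions are continuous, by weak continuity of the bridges and dominated convergence. For $A_1$, domination follows directly from \eqref{eq:gauss}. For $A_2$, the same bound shows that $(\det V)^rp(V,I)$ is bounded for each real $r$ and tends to zero as $V$ approaches a singular matrix. Consequently $A_1(I)=A_2(I)$. This is an equality of finite measures, so it extends to bounded measurable $F$. All pairs $(\omega,z)$ and $(\omega,x)$ occurring in it belong to $\cX$.

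Now let $F$ be invariant, so that $\cT F$ is invariant too. Clearly $A_1(I)=J_n(a)\int F\,d\nu$. In $A_2(I)$, act on $(\omega,x)$ by $g=(I-xx^\top)^{-1/2}$ and put $z=gx$. Since $g^2=I+zz^\top$, the measure $\Pi_{I-xx^\top,I}$ becomes $\Pi_{I,I+zz^\top}$. Moreover
\[
dx=\det(I+zz^\top)^{-(n+d+1)/2}\,dz .
\]
To see this, note that $z\mapsto x$ fixes the singular vectors and sends each of the $\min(n,d)$ squared singular values $r_j$ to $r_j/(1+r_j)$, while the radial part of Lebesgue measure is $\prod_jr_j^{(|n-d|-1)/2}\prod_{j<k}|r_j-r_k|\,dr$. The total power of $\det(I+zz^\top)$ is therefore
\[
-\alpha+\frac{n+1}2-\frac{n+d+1}2=-\beta .
\]
Thus $A_2(I)=J_n(a)\int\cT F\,d\nu$.
\end{proof}

\begin{lemma}\label{lem:J}
Let $\mu=a+(d-2)/2$. For every $c>0$, with $\zeta_j=c+is_j$,
\begin{equation}\label{eq:Jformula}
J_n(a)=C_{n,\tau}\,\pi^{nd/2}\int_{\R^n}\prod_{j=1}^ne^{\tau(\zeta_j+\mu)^2/2}\frac{\Gamma(\zeta_j/2)}{\Gamma((\zeta_j+d)/2)}\;\Delta(s)\,ds .
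\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $\mu<0$, and insert \eqref{eq:heat} into \eqref{eq:J}. The integral over $\mathrm O(n)$ is absorbed by the substitution $z\mapsto kz$. Let $z_1,\dots,z_n$ be the rows of $z$, and put
\[
M_j=I_d+\sum_{i\leq j}z_i^\top z_i,\qquad v_j=z_jM_{j-1}^{-1/2}.
\]
The $j$th leading minor of $I+zz^\top$ is $\det M_j$. Hence $t_j=t_j(I+zz^\top)$ satisfies $t_j^2=1+|v_j|^2$, and
\[
dz=\prod_j(\det M_{j-1})^{1/2}\,dv_j=\prod_jt_j^{\,n-j}\,dv_j .
\]
The total power of $t_j$ in the integrand is
\[
a-\frac{n+d+1}2+(n-j)+is_j-\frac{n+1-2j}2=\mu-d+is_j .
\]
The integral over $z$ thus converges absolutely, which justifies the use of Fubini's theorem. It factorises into the integrals
\[
\int_{\R^d}(1+|v|^2)^{-(d+\zeta)/2}\,dv=\pi^{d/2}\frac{\Gamma(\zeta/2)}{\Gamma((\zeta+d)/2)},\qquad \zeta=-\mu-is_j .
\]
Replacing $s$ by $-s$ gives \eqref{eq:Jformula} with $c=-\mu$. Since $\Delta$ depends only on the differences $s_j-s_k$, Cauchy's theorem in the variable $s_1+\dots+s_n$ shows that the right side is independent of $c>0$. For fixed $c$, both sides are entire in $\mu$, so they agree for all $\mu$.
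\end{proof}

\section{Non-degeneracy, coupling and the Lyapunov spectrum}\label{sec:spectrum}
The measure $\nu$ is carried by rough paths, and Theorem~\ref{thm:stationary} says nothing directly about a prescribed history. We first show that $S$ and $G$ expand in every direction from every state. Constants in this section depend only on $a,\tau,d,n$.

\begin{lemma}\label{lem:estimates}
There is an integer $N$ such that the following bounds hold uniformly over all initial states with $H(0)=I$.
\begin{enumerate}
\item[(i)] For each $T$, every moment of $\sup_{0\leq t\leq T}|Z(t)|$ is bounded.
\item[(ii)] Every moment of $|G(\tau)^{-1}|$ is bounded.
\item[(iii)] For $\theta\in[0,\tau]$, the matrix $V_\theta=\sum_{j=0}^NZ(\theta+j\tau)Z(\theta+j\tau)^\top$ satisfies $\E|V_\theta^{-1}|\leq C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\int_0^\tau\tr\omega\leq n$, part (i) follows from \eqref{eq:reduced} by the Burkholder--Davis--Gundy and Gronwall inequalities.

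For (ii), write \eqref{eq:variation} as $Z(t)\Phi(t)^{-1}=z+G(0)^{1/2}M(t)$. Because $G(0)^{-1/2}\omega G(0)^{-1/2}$ has integral $I$, the moments of $\sup_{t\leq\tau}|M(t)|$ are uniformly bounded. For $e\in\R^n$,
\[
|e^\top z|\leq|e^\top Z(t)|\,|\Phi(t)^{-1}|+|G(0)^{1/2}e|\,|M(t)| .
\]
Squaring and averaging over $[0,\tau]$ gives $zz^\top\leq\eta\,G(\tau)$, for a random variable $\eta$ with uniformly bounded moments. Hence $I=G(0)+zz^\top\leq(1+\eta)G(\tau)$.

For (iii), let $v_j$ be the first column of $Z(\theta+j\tau)$, where $j\geq2$. Let $e$ be a unit vector determined by the past up to time $\theta+(j-1)\tau\geq\tau$. Apply the Markov property at that time and use \eqref{eq:variation}. Given the past and $\Phi$, the variable $e\cdot v_j$ is Gaussian with variance at least $2\chi^{-2}e^\top G(\tau)e$, where $\chi=\sup_{s\leq\tau}|\Phi(\tau)^{-1}\Phi(s)|$. Since $\E\chi<\infty$, the conditional probability, given the past, that $|e\cdot v_j|\leq\varepsilon$ is at most $C\varepsilon|G(\tau)^{-1}|^{1/2}$.

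Put $r=8n+2$ and $N=nr+1$, and let $0<\varepsilon<1$. Divide $v_2,\dots,v_N$ into $r$ consecutive groups of $n$ vectors. Call a group good if each of its vectors is at distance at least $\varepsilon$ from the span of the earlier ones in that group. By successive conditioning,
\[
\PP\bigl(\text{no group is good and }|G(\tau)^{-1}|\leq1/\varepsilon\bigr)\leq(nC\varepsilon^{1/2})^r .
\]
A good group has determinant at least $\varepsilon^n$ in modulus. If also $|v_j|\leq1/\varepsilon$ for all $j$, then $V_\theta\geq c\varepsilon^{4n}I$. Together with (i) and (ii), this yields
\[
\PP\bigl(|V_\theta^{-1}|>C\varepsilon^{-4n}\bigr)\leq C\varepsilon^{4n+1},
\]
and (iii) follows.
\end{proof}

\begin{lemma}[Non-degeneracy]\label{lem:growth}
There is $\gamma>0$ such that, from every state in $\cX$, almost surely
\[
|G(t)^{-1}|=O(e^{-2\gamma t})\qquad\text{and}\qquad \mathcal I:=\int_{N\tau}^\infty e^{\gamma t}|S(t)^{-1}|\,dt<\infty .
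\]
\end{lemma}
\begin{proof}
Let $V_{j,\theta}$ be the matrix of Lemma~\ref{lem:estimates}(iii) formed from $Z(j\tau+\cdot)$, and put
\[
\eta_j=\int_0^\tau\bigl|H(j\tau)^{1/2}V_{j,\theta}^{-1}H(j\tau)^{1/2}\bigr|\,d\theta .
\]
By Lemmas~\ref{lem:Markov} and~\ref{lem:estimates}, the conditional mean of $\eta_j$ given the past up to $j\tau$ is at most a constant $C$. By \eqref{eq:SG} and the Cauchy--Schwarz inequality,
\[
G((j+N+1)\tau)-G(j\tau)=\int_0^\tau V_{j,\theta}\,d\theta\geq\frac{\tau^2}{\eta_j}H(j\tau)\geq\frac{\tau^2}{\eta_j}G(j\tau).
\]
So over each interval of length $(N+1)\tau$, with conditional probability at least $1/2$, the matrix $G$ increases by at least the factor $1+\tau^2/(2C)$. It never decreases. The strong law for bounded martingale differences gives the first assertion.

Next, $S((j+N)\tau+\theta)\geq V_{j,\theta}$, so the integral of $|S^{-1}|$ over $[(j+N)\tau,(j+N+1)\tau]$ is at most $\eta_j|G(j\tau)^{-1}|$. By the Borel--Cantelli lemma, $\eta_j\leq j^2$ eventually. This proves the second assertion.
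\end{proof}

Let $\cG$ be the set of states $\xi\in\cX$ from which $(2t)^{-1}\log\det G(t)$ converges almost surely to a finite constant, and denote that constant by $L(\xi)$. Both $\cG$ and $L$ are invariant under $\GL_n(\R)$.

\begin{lemma}[Coupling]\label{lem:coupling}
The set $\cG$ is closed in $\cX$, and $L$ is locally constant on it.
\end{lemma}
\begin{proof}
Fix $\xi=(\omega,z)\in\cX$. Let $\xi'=(\omega',z')\in\cG$ be a different state, and put
\[
\delta=|z-z'|+\sup|\omega^{1/2}-\omega'^{1/2}| .
\]
It suffices to prove that
\begin{equation}\label{eq:goal}
\PP_\xi\bigl((2t)^{-1}\log\det G(t)\to L(\xi')\bigr)\longrightarrow1\qquad(\delta\to0).
\end{equation}
Indeed, along a sequence $\xi'\to\xi$ these probabilities eventually exceed $1/2$. The values $L(\xi')$ then coincide, and the probability equals one.

Write \eqref{eq:reduced} as $dZ=aZ\,dt+Y\,d\mathbf B$. Here $\mathbf B$ is the block column formed by $W,B_0,B_1,\dots$, and $Y$ is the corresponding block row of coefficients, which has finitely many nonzero blocks at each time. Note that $YY^\top=S(t)+S(t-\tau)\geq S(t)$.

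Let $Z'$ solve the equation from $\xi'$, with coefficients $Y'$, driven by $\mathbf B'=\mathbf B+\int_0^\cdot h\,dt$, where
\[
h=KY^\top(YY^\top)^{-1}D\,\mathbf 1_{[N\tau,\vartheta)},\qquad D=Z-Z',\qquad \vartheta=\inf\Bigl\{t:\int_0^t|h|^2\geq\delta\Bigr\}.
\]
The constant $K$ is chosen below. We have $|h|^2\leq K^2|S^{-1}|\,|D|^2$. By Lemma~\ref{lem:growth}, the equation for $Z'$ has local Lipschitz constants that are locally integrable in time. Its solution does not explode, because $\int|h|^2\leq\delta$. By Girsanov's theorem and Pinsker's inequality, there is a probability $\QQ$, equivalent to $\PP$ and within $\sqrt\delta$ of it in total variation, under which $\mathbf B'$ is a Brownian motion. In particular, the Gram matrix $\widetilde G$ associated with $Z'$ satisfies $(2t)^{-1}\log\det\widetilde G(t)\to L(\xi')$ almost surely under both measures.

Up to time $\vartheta$,
\[
dD=(a-K\mathbf 1_{\{t\geq N\tau\}})D\,dt+(Y-Y')\,d\mathbf B' .
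\]
This is a closed affine equation for $D$. Let $\bar D$ be its solution on $[0,\infty)$, and put $y(t)=\E_\QQ|\bar D(t)|^2$. Then $y(0)\leq\delta^2$ and
\[
y'(t)\leq\bigl(2a+d-2K\mathbf 1_{\{t\geq N\tau\}}\bigr)y(t)+2d\sum_{1\leq k\leq t/\tau}y(t-k\tau)+2d\delta^2 .
\]
Choose $K>0$ with $2K\geq2a+3d+2d/(e^{\gamma\tau/2}-1)$. Gronwall's inequality on $[0,N\tau]$, followed by comparison with an exponential, gives $y(t)\leq C\delta^2e^{\gamma t/2}$. Applying Doob's inequality on each interval of length $\tau$ and summing, we obtain
\[
\E_\QQ A\leq C\delta^2,\qquad\text{where}\quad A=\sup_{t\geq0}e^{-\gamma t}|\bar D(t)|^2 .
\]
If $\vartheta<\infty$, then $\delta\leq K^2A\,\mathcal I$. Therefore
\[
\PP(\vartheta<\infty)\leq\sqrt\delta+\QQ(A\geq\delta^{3/2})+\PP(K^2\mathcal I\geq\delta^{-1/2}).
\]
The law of $\mathcal I$ under $\PP$ depends only on $\xi$, so the right side tends to zero with $\delta$.

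On $\{\vartheta=\infty\}$ we have $\int_0^t|D|^2=O(e^{\gamma t})$ almost surely. Hence $\widetilde G\leq2G+O(e^{\gamma t})I$ and $G\leq2\widetilde G+O(e^{\gamma t})I$. By Lemma~\ref{lem:growth}, $G/3\leq\widetilde G\leq3G$ for large $t$. This proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}[The Lyapunov spectrum]\label{thm:spectrum}
Let $d,n\geq1$, $a\in\R$, $\sigma,\tau>0$ and $0<q<1$. Let $X^1,\dots,X^n$ be solutions of \eqref{eq:model}, driven by the same noise, with linearly independent deterministic histories in $\cC$. Then
\[
\lim_{t\to\infty}\frac1t\log\Vol(X^1_t,\dots,X^n_t)=\Lambda_n\qquad\text{almost surely},
\]
where $\Lambda_n$ is given by \eqref{eq:spectrum}, in which the denominator is positive.

Put $\Lambda_0=0$ and $\lambda_j=\Lambda_j-\Lambda_{j-1}$. The $j$th largest eigenvalue of the Gram matrix of $X^1_t,\dots,X^n_t$ has almost sure exponential rate $2\lambda_j$. Moreover $\lambda_1\geq\lambda_2\geq\cdots$, and
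\[
0<\lambda_n-\frac{\log q}\tau\leq\frac{d\sigma}{\sqrt{2\tau n}}+O(1/n)\qquad(n\to\infty),
\]
the first inequality holding for every $n$.
\end{theorem}
\begin{proof}
Start the normalised state process from $\nu$. By Lemma~\ref{lem:Markov} and Theorem~\ref{thm:stationary}, the law of any $\GL_n(\R)$-invariant functional of $(\xi_{j\tau})_{j\geq0}$ is unchanged by a time shift. In particular, the three sequences
\[
\log\frac{\det S(j\tau)}{\det S((j-1)\tau)},\qquad \log\frac{\det G((j+1)\tau)}{\det G(j\tau)},\qquad \log\frac{\det G(j\tau)}{\det S(j\tau)}
\]
are stationary. The first two are nonnegative, so their averages converge almost surely in $[0,\infty]$ by Birkhoff's theorem. The third, divided by $j$, tends to zero in probability, so the two limits agree. By \eqref{eq:nu}, the first sequence has mean $2J_n'(a)/J_n(a)$. Since $G$ is monotone, it follows that $(2t)^{-1}\log\det G(t)$ converges almost surely to a random variable $L_\infty$ with
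\begin{equation}\label{eq:mean}
\E_\nu L_\infty=\frac{J_n'(a)}{\tau J_n(a)} .
\end{equation}

For rational $c$, let $u(\xi)$ be the probability, starting from $\xi$, that this limit exists and is at most $c$. Under $\nu$, the sequence $u(\xi_{j\tau})$ is stationary. It is also a martingale converging to an indicator function. Hence $u\in\{0,1\}$ $\nu$-almost everywhere, and so $\nu(\cG)=1$.

For $(\omega,z)\in\cX$, the states $(r^2\omega+(1-r)I,rz)$, $0\leq r\leq1$, join it to $(I,0)$. Thus $\cX$ is connected, and the states with $\omega$ positive definite are dense. Each of those can be moved by $\GL_n(\R)$ to one with $\omega(0)=I$. Such a state lies in the support of $\nu$, because $z$ has a positive density and the bridges have full support. Therefore $\cG$ is dense. By Lemma~\ref{lem:coupling}, $\cG=\cX$ and $L$ is constant. Its value is \eqref{eq:mean}. Differentiating \eqref{eq:Jformula} with $c=1$ and undoing \eqref{eq:normalise} gives \eqref{eq:spectrum}. The denominator there is a positive multiple of $J_n$.

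Apply this result to each subfamily of $j$ solutions. The sum of the principal $j\times j$ minors of $G$ is comparable to the product of its $j$ largest eigenvalues. This identifies the rates of the eigenvalues and shows that the $\lambda_j$ are non-increasing. In the normalised equation, $\lambda_n>0$ by Lemma~\ref{lem:growth}.

For the upper bound, put $Q=Z^\top G^{-1}Z$. Then $(\log\det G)'=\tr Q$, and $\tr Q$ has drift
\[
(2a+d)\tr Q+2d\tr\bigl(G(t)^{-1}S(t-\tau)\bigr)-\tr(Q^2).
\]
Since $G$ is increasing, the integral of $\tr(G(t)^{-1}S(t-\tau))$ over an interval of length $\tau$ is at most $n$. Also $\tr(Q^2)\geq(\tr Q)^2/d$. By Jensen's inequality, $y_t=t^{-1}\E\int_0^t\tr Q$ satisfies
\[
y_t^2/d\leq(2a+d)y_t+2dn/\tau+O(1/t).
\]
Fatou's lemma gives $2\Lambda_n\leq d\sqrt{2n/\tau}+d|2a+d|$. It remains to use $\lambda_n\leq\Lambda_n/n$ and undo \eqref{eq:normalise}.
\end{proof}

\begin{corollary}[Almost sure stability]\label{cor:top}
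The top exponent of \eqref{eq:model} is given by \eqref{eq:top}. For every nonzero history in $\cC$,
\[
\limsup_{t\to\infty}\frac1t\log|X(t)|=\lambda_1\qquad\text{almost surely}.
\]
Hence the zero solution is almost surely exponentially stable if and only if
\[
\int_{\log q}^\infty h\,w(h)\,dh<0 .
\]
For fixed $d,\sigma,\tau,q$, this holds exactly when $a$ is below a unique finite threshold.
\end{corollary}
\begin{proof}
Take $n=1$ in the normalised equation, and put $\ell=\frac12\log(1+|z|^2)$. Here $p(1,e^{2\ell})$ is proportional to $e^{-\ell^2/(2\tau)}$. In polar coordinates, \eqref{eq:nu} gives $\ell$ a density on $(0,\infty)$ proportional to
\[
(1-e^{-2\ell})^{d/2-1}e^{\mu\ell-\ell^2/(2\tau)} .
\]
By \eqref{eq:mean}, $\lambda_1=\E_\nu\ell/\tau$. Undoing \eqref{eq:normalise} and putting $h=\ell+\log q$ gives \eqref{eq:top}.

In the normalised equation, $G(t)=G(0)+\int_0^t|X|^2$ has the positive rate $2\lambda_1$, so the upper limit is at least $\lambda_1$. By Lemma~\ref{lem:estimates}(i),(ii), the ratios $\sup_{[j\tau,(j+1)\tau]}|X|^2/G((j+1)\tau)$ have bounded means. The Borel--Cantelli lemma gives the reverse inequality.

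Finally, the derivative of \eqref{eq:top} with respect to $a$ is a positive multiple of the variance of $h$. The limits of $\lambda_1$ as $a\to-\infty$ and $a\to+\infty$ are $\tau^{-1}\log q<0$ and $+\infty$.
\end{proof}

\section{Characteristic equations for the even moments}\label{sec:moments}
We need one algebraic identity.

\begin{lemma}\label{lem:residue}
If $J$ is a set of $k$ distinct real numbers, $b\in\R$ and $c\neq0$, then
\[
\sum_{z\in J}(z-b)\prod_{z'\in J\setminus\{z\}}\Bigl(1+\frac c{z-z'}\Bigr)=\sum_{z\in J}z-kb+\frac{ck(k-1)}2 .
\]
\end{lemma}
\begin{proof}
The sum of the residues of $c^{-1}(x-b)\prod_{z\in J}(1+c/(x-z))$ is the left side. The coefficient of $1/x$ in its expansion at infinity is the right side.
\end{proof}

\begin{theorem}[Even moments]\label{thm:moments}
Let $d\geq1$, $a\in\R$, $\sigma,\tau>0$ and $0<q<1$, and let $m\geq1$ be an integer. The equations
\begin{equation}\label{eq:Bethe}
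e^{\tau z_j}=q^2\,\frac{z_j-2a+d\sigma^2}{z_j-2a-d\sigma^2}\prod_{k\neq j}\frac{z_j-z_k+4\sigma^2}{z_j-z_k-4\sigma^2},\qquad j=1,\dots,m,
\end{equation}
have exactly one real solution with
\begin{equation}\label{eq:chamber}
z_1>2a+d\sigma^2,\qquad z_{j+1}-z_j>4\sigma^2\quad(1\leq j<m).
\end{equation}
Put $\alpha_m=z_1+\dots+z_m$. There are constants $c,C>0$ such that, for every history $\psi\in\cC$ and every $t\geq\tau$, the solution of \eqref{eq:model} satisfies
\[
c\,\|\psi\|^{2m}e^{\alpha_mt}\leq\E|X(t)|^{2m}\leq C\,\|\psi\|^{2m}e^{\alpha_mt},\qquad \|\psi\|^2=|\psi(0)|^2+\langle\psi,\psi\rangle .
\]
In particular, the zero solution is asymptotically stable in the moment of order $2m$ if and only if $\alpha_m<0$.
\end{theorem}
\begin{proof}
A root $z$ for the normalised equation corresponds to the root $\sigma^2z+2\tau^{-1}\log q$ for the original one. We may therefore take $\sigma=q=1$.

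For $c>0$ and $x\geq c$, let $F_c(x)=\int_c^x\log\frac{y+c}{y-c}\,dy$. This function is continuous and concave, grows logarithmically, and has $F_c'(c+)=+\infty$. Hence
\[
\frac\tau2\sum_jz_j^2-\sum_jF_d(z_j-2a)-\sum_{j<k}F_4(z_k-z_j)
\]
is strictly convex and coercive on the closure of the chamber \eqref{eq:chamber}. At a boundary point, its derivative towards any interior point is $-\infty$. It therefore has exactly one critical point in the chamber. The equations for a critical point are the logarithms of \eqref{eq:Bethe}.

Take $n=1$ in Section~\ref{sec:prelim} and write $u=|X|^2$. The process $u$ has drift $(2a+d)u+2dS(t-\tau)$ and quadratic variation rate $4u(u+2S(t-\tau))$. Thus $u^k$ has drift
\[
e_ku^k+b_ku^{k-1}S(t-\tau),\qquad e_k=k(2a+d)+2k(k-1),\quad b_k=2dk+4k(k-1).
\]

By a \emph{word} we mean an ordered list $v=(v_1,\dots,v_j)$ of distinct elements of $\{z_1,\dots,z_m\}$, where $0\leq j\leq m$. Let $J(v)$ be the set of unused roots. Put $I_\varnothing=1$ and
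\[
I_v(t)=\int_{t-\tau<s_j<\dots<s_1<t}\ \prod_{i=1}^je^{v_i(t-s_i)}S(s_i)\,ds .
\]
Since $S(t)=u(t)+S(t-\tau)$, for $j\geq1$ we have
\begin{equation}\label{eq:Iv}
I_v'=\Bigl(\sum_iv_i\Bigr)I_v+\bigl(u+S(t-\tau)\bigr)I_{(v_2,\dots,v_j)}-e^{\tau v_j}S(t-\tau)I_{(v_1,\dots,v_{j-1})} .
\end{equation}
Set $g(x,y)=1+4/(x-y)$, and define
\[
A(v)=\prod_{i<l}g(v_i,v_l)\prod_{z\in J(v)}\frac{\prod_ig(z,v_i)}{z-2a-d},\qquad M(t)=\sum_vA(v)\,u(t)^{|J(v)|}I_v(t).
\]
Every $A(v)$ is positive, by \eqref{eq:chamber}.

Fix $v$, and let $J=J(v)$ and $k=|J|$. For $z\in J$, write $zv$ and $vz$ for the words obtained by adding $z$ at the beginning and at the end. Then
\begin{align*}
A(zv)&=A(v)\,(z-2a-d)\prod_{z'\in J\setminus\{z\}}g(z',z),\\
e^{\tau z}A(vz)&=A(v)\,(z-2a+d)\prod_{z'\in J\setminus\{z\}}g(z,z').
\end{align*}
The first identity follows from the definition of $A$. The second follows from the first and \eqref{eq:Bethe}, since
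\[
\frac{A(vz)}{A(zv)}=\prod_i\frac{g(v_i,z)}{g(z,v_i)},\qquad \frac{g(z,z')}{g(z',z)}=\frac{z-z'+4}{z-z'-4}.
\]
Summing over $z\in J$ and using Lemma~\ref{lem:residue}, with $c=-4$ and $c=4$ respectively, gives
\[
\sum_{z\in J}A(zv)=\Bigl(\sum_{z\in J}z-e_k\Bigr)A(v),\qquad \sum_{z\in J}e^{\tau z}A(vz)=\Bigl(\sum_{z\in J}z-e_k+b_k\Bigr)A(v).
\]
Now collect terms in the drift of $M$, using \eqref{eq:Iv}. The coefficient of $u^kI_v$ is
\[
\Bigl(e_k+\sum_iv_i\Bigr)A(v)+\sum_{z\in J}A(zv)=\alpha_mA(v).
\]
For $k\geq1$, the coefficient of $u^{k-1}S(t-\tau)I_v$ is
\[
b_kA(v)+\sum_{z\in J}A(zv)-\sum_{z\in J}e^{\tau z}A(vz)=0 .
\]
Hence $e^{-\alpha_mt}M(t)$ is a local martingale. It is a martingale by Lemma~\ref{lem:estimates}(i).

For a word of length $j$, the integral $I_v$ lies between two positive constant multiples of $G^j$. Since all the coefficients are positive, $M$ lies between two positive constant multiples of $H^m=(u+G)^m$. Thus $\E H(t)^m$ is bounded above and below by constant multiples of $e^{\alpha_mt}H(0)^m$. The upper bound in the theorem follows from $u\leq H$. For the lower bound, the formula for the drift of $u$ shows that the conditional mean of $u(t)$, given the past up to $t-\tau$, is at least $cH(t-\tau)$. Jensen's inequality completes the proof.
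\end{proof}

\section{Examples and concluding remarks}
We return to the original parameters.

\begin{example}[Three stability boundaries]
For $m=1$, Theorem~\ref{thm:moments} gives mean-square stability exactly when
\[
2a+d\sigma^2\,\frac{1+q^2}{1-q^2}<0,
\]
a condition that does not involve $\tau$.

The fourth moment does depend on the delay. The equality $\alpha_2=0$ means that $(z_1,z_2)=(-z,z)$ with $2\sigma^2<z<-2a-d\sigma^2$. Multiplying the two equations \eqref{eq:Bethe} determines $z$, and the second equation then determines $\tau$. The fourth-moment boundary is therefore
\begin{align*}
z^2&=\frac{(2a+d\sigma^2)^2-q^4(2a-d\sigma^2)^2}{1-q^4},\\
\tau&=\frac1z\log\Bigl(q^2\,\frac{z-2a+d\sigma^2}{z-2a-d\sigma^2}\cdot\frac{z+2\sigma^2}{z-2\sigma^2}\Bigr),
\end{align*}
with $z$ in the stated range and $\tau>0$.

For the almost sure boundary, take $d=2$. The density in \eqref{eq:top} is then a truncated Gaussian, and
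\[
\lambda_1=a+\frac\sigma{\sqrt\tau}\,\frac{e^{-k^2/2}}{\int_{-\infty}^ke^{-x^2/2}\,dx},\qquad k=\frac{a\tau-\log q}{\sigma\sqrt\tau}.
\]
\end{example}

\begin{example}[Long delays at the undelayed stability boundary]
Suppose that $\mu=0$, and fix $n,d,\sigma,q$. We claim that
\begin{equation}\label{eq:long}
\lambda_1+\dots+\lambda_n\sim\sigma\sqrt{\frac2\tau}\;\frac{\Gamma((n+1)/2)}{\Gamma(n/2)}\qquad(\tau\to\infty).
\end{equation}
Put $\varepsilon=1/(\sigma\sqrt\tau)$. By Lemma~\ref{lem:J}, we may move the contours in \eqref{eq:spectrum} to $\zeta_j=\varepsilon x_j$, with $x_j=1+is_j$. On $0\leq\Re\zeta\leq1$, the function $\zeta\,\Gamma(\zeta/2)/\Gamma((\zeta+d)/2)$ is continuous, nonzero at the origin, and $O(1+|\zeta|)$. Also $|\tanh y|\leq|y|$ for real $y$. Dominated convergence gives $\Lambda_n/(\sigma^2\varepsilon)\to Y'(0)/Y(0)$, where
\[
Y(k)=\int_{\R^n}\prod_j\frac{e^{x_j^2/2+kx_j}}{x_j}\prod_{j<l}(s_j-s_l)^2\,ds,
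\]
provided $Y(0)\neq0$. By Weyl's integration formula, $Y$ is a constant multiple of an integral over matrices $\Xi=I+iM$ with $M$ Hermitian. Insert $(\det\Xi)^{-1}=\pi^{-n}\int_{\C^n}e^{-v^*\Xi v}\,dv$ and perform the Gaussian integral over $M$. This gives, with positive constants $C$ and $C'$,
\[
Y(k)=C\int_{\C^n}e^{-\tr((kI-vv^*)^2)/2}\,dv=C'e^{-nk^2/2}\int_0^\infty r^{n-1}e^{kr-r^2/2}\,dr,
\]
and \eqref{eq:long} follows.

The ratio of gamma functions in \eqref{eq:long} is strictly increasing in $n$. Hence every fixed exponent $\lambda_n$ is positive and of order $\tau^{-1/2}$ for large $\tau$, with a leading constant independent of $d$ and $q$. Arbitrarily weak delayed noise therefore creates arbitrarily many unstable directions when the delay is long enough. For delayed drift, the effect of multiplicative noise on the long-delay scaling of the top exponent is discussed by J\"ungling, D'Huys and Kinzel \cite{JDK}.
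\end{example}

\begin{remark}[Scope]
The results concern the family \eqref{eq:model} only. Lemma~\ref{lem:closure} fails if $\sqrt2$ is replaced by another constant, and the recursion \eqref{eq:SG} requires the whole geometric series. We therefore obtain no formula for the prototype of \cite{Scheutzow13} or for the general system of \cite{ApplebyTai}. The exponents are defined through volumes spanned by solutions with deterministic histories. We do not construct an Oseledets splitting, and although Theorem~\ref{thm:spectrum} shows that there are infinitely many distinct exponents, we do not prove that each is simple. Moments whose order is not an even integer are not treated.
\end{remark}

\end{document}
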